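\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{How Many Constraints Must a Partial AUC Solver Generate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structural SVM for the partial AUC in a false positive range $[\alpha,\beta]$ is trained by repeatedly scoring the sample and generating one constraint. The standard guarantee is $O(C/\epsilon)$ iterations, where $C$ is the regularization parameter and $\epsilon$ the tolerance, and training has been observed to slow down on narrow ranges. We ask whether any other way of choosing the models and constraints could avoid this slowdown. For bounded features, $\beta\le1/2$ and small $\epsilon$, we show that the optimal worst-case number of iterations is $(C/\epsilon)^{1/3}(\beta-\alpha)^{-2/3}$, up to logarithmic factors. Narrow ranges are therefore harder for every such solver, and the cost depends on the length of the range but essentially not on its position.

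The upper bound is attained by a randomized subspace method. The lower bound holds for all randomized solvers, and rests on a new hardness result for linear systems in which products with the transpose are restricted to a finite family of vectors. We also give a deterministic method that sees only most violated constraints and needs $O(\sqrt{C\beta/\epsilon}/(\beta-\alpha))$ of them. Even for the full AUC, this improves quadratically on the standard guarantee for the same subroutine.
\end{abstract}

\section{Introduction}
The partial AUC measures the area under the ROC curve between two false positive rates (FPRs) $\alpha$ and $\beta$. Narasimhan and Agarwal \cite{NA} constructed a convex structural SVM surrogate for it, and minimized the surrogate with a cutting plane method. A distinctive feature of their formulation is that each constraint involves only a $\beta$ fraction of the negative instances. This makes an iteration cheaper than for the full AUC. However, their experiments show that the number of iterations grows as the range narrows, and they ask for an analysis of their solver that explains this.

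In this paper, we ask whether the slowdown belongs to the solver or to the formulation. Suppose that a solver may score any model and generate any constraint, and may use the results in any way. How many iterations does it need?

Let the instances have norm at most $R$, and write
\[
K=CR^2/\epsilon,\qquad \ell=\beta-\alpha .
\]
We show that the answer is $(K/\ell^2)^{1/3}$ up to logarithmic factors (Theorem~\ref{thm:main}). The standard cutting plane bound is of order $K\beta^2/\ell^2$, which for ranges $[0,\beta]$ does not depend on $\beta$ at all. Our result shows that these ranges cost a factor of about $\beta^{-2/3}$ more than the full AUC, although the surrogates obey the same Lipschitz bound.

The optimal solver generates constraints that need not be violated. We therefore also consider solvers that use the routine of \cite{NA} for finding the most violated constraint as a black box. Changing only the point at which this routine is called reduces the bound to $O(\sqrt{K\beta}/\ell)$ (Theorem~\ref{thm:mvc}).

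All our bounds are independent of the sample size and the dimension. They count iterations. Our solvers do more work between iterations than that of \cite{NA}, and we make no claim about running time.

\subsection{Related Work}
The $O(C/\epsilon)$ analysis of the cutting plane method appears in \cite{JFY,Teo}. Zhang, Saha and Vishwanathan \cite{ZSV} gave examples on which that particular method needs $\Omega(1/\epsilon)$ iterations. They also obtained an $O(1/\sqrt\epsilon)$ rate by smoothing, which uses arbitrary weighted sums of instances in place of most violated constraints. Stochastic methods for the partial AUC \cite{Kar,Yao} work with sampled instances and are analyzed in a different model.

The closest results concern matrix--vector products. Karmarkar, O'Carroll and Sidford \cite{KOS} solve the hard-margin SVM over the unit ball with $\widetilde O(\epsilon^{-2/3})$ products, which corresponds to the exponent $1/3$ in the regularized form used here. Matching lower bounds are given in \cite{KS} for deterministic algorithms and in \cite{WF} for randomized ones. We borrow from \cite{KOS} the ideas of charging iterations to a weighted Frobenius norm and of controlling the dual iterates on several time scales. These results do not determine the dependence on the range. For $[0,\beta]$, simulating an unrestricted product takes about $1/\beta$ constraints, so they would at best place the answer between $K^{1/3}$ and $K^{1/3}/\beta$. Neither end is correct.

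Our lower bound builds on the hidden Gaussian matrix method of Braverman et al.\ \cite{BHSW}; see \cite{DEM} for sharp bounds on linear systems with unrestricted products. Our black-box method is a regularized form of the inscribed ellipsoid method \cite{TKE}, with a Gaussian relative entropy objective as in confidence-weighted learning \cite{DCP}.

\subsection{Paper organization}
Section~\ref{sec:prelim} describes the setting and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:mvc} gives the black-box method. Each of these three sections rests on one proposition, proved in Appendix~\ref{app}.

\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Problem Setting}
The sample consists of positives $x_1^+,\dots,x_m^+$ and negatives $x_1^-,\dots,x_n^-$ in $\R^d$, all of norm at most $R$. For $0\le\alpha<\beta\le1$, put $j_\alpha=\lfloor n\alpha\rfloor$, $j_\beta=\lceil n\beta\rceil$ and $\rho=j_\beta/(j_\beta-j_\alpha)$.

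\textbf{Structural SVM surrogate.} A \emph{constraint} is a pair $(Z,\pi)$. Here $Z=\{z_1,\dots,z_{j_\beta}\}$ is a set of negatives, and $\pi\in\{0,1\}^{m\times j_\beta}$ comes from an ordering of the instances, with $\pi_{ij}=1$ when $x_i^+$ is placed below $z_j$. Its loss and its vector are
\[
\Delta(\pi)=\frac{\sum_i\big(\sum_j\pi_{ij}-j_\alpha\big)_+}{m(j_\beta-j_\alpha)},
\qquad
g(Z,\pi)=\frac{\sum_{i,j}\pi_{ij}(z_j-x_i^+)}{m(j_\beta-j_\alpha)} .
\]
The tight surrogate of \cite{NA} and the training objective are\footnote{This is the normalization under which \cite{NA} characterize the surrogate and derive their Algorithm 3.}
\[
f(w)=\max_{Z,\pi}\big\{\Delta(\pi)+w^\top g(Z,\pi)\big\},\qquad F(w)=\frac{\|w\|^2}{2C}+f(w).
\]
Let $w^*$ be the minimizer of $F$ and $F^*=F(w^*)$. A model is \emph{$\epsilon$-accurate} if $F(w)\le F^*+\epsilon$. This is what the stopping rule in \cite{NA} guarantees.

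\textbf{Constraint generation solvers.} A solver knows $m,n,d,R,C,\epsilon,\alpha$ and $\beta$. In one \emph{iteration}, it may
\begin{enumerate}
\item choose any $w\in\R^d$ and obtain the scores $w^\top x$ of all instances, and
\item choose any constraint and obtain its vector $g(Z,\pi)$.
\end{enumerate}
It has no other access to the features, but may use randomness and unlimited computation. The cutting plane method of \cite{NA} is such a solver, since the most violated constraint is found from the scores. Let $T^*$ be the least number of iterations in which some solver returns an $\epsilon$-accurate model with probability at least $2/3$, on every sample of any size and dimension.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,c_2>0$ for which the following hold.

(a) If $K\ge1$, then $T^*\le c_1(K/\ell^2)^{1/3}\log^3(2K/\ell)$.

(b) Let $\lambda=\log(e/\beta)$. If $\beta\le1/2$, $\epsilon\le1/4$ and $K\ge c_0\lambda^2/\ell$, then $T^*\ge c_2(K/\ell^2)^{1/3}\lambda^{-2/3}$.
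\end{theorem}

\subsection{Background on the Constraints}
\textbf{Instance weights.} Let $\bar x$ be the mean of the positives, and index all instances by $k$. Put $u_k=\rho(x_k-\bar x)$ for a negative and $u_k=-\rho(x_k-\bar x)$ for a positive. The vectors $u_k$ and $g(Z,\pi)$ have norm at most $G=2\rho R$, and the scores of $w$ determine every $w^\top u_k$.

Given a constraint, let $y_k$ be the sum of the row or column of $\pi$ that belongs to instance $k$, divided by $mj_\beta$. Negatives outside $Z$ have $y_k=0$. Then
\[
g(Z,\pi)=g(y):=\sum_ky_ku_k,\qquad f(w)=\max_{(\Delta,y)\in\cP}\{\Delta+w^\top g(y)\},
\]
where $\cP$ is the convex hull of all pairs $(\Delta,y)$ arising from constraints. This polytope does not depend on the features. On $\cP$, the weights of each class sum to at most $1$, and $0\le y_k\le\kappa_k$, where $\kappa_k=1/m$ for positives and $\kappa_k=1/j_\beta$ for negatives.

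\textbf{Blocks.} Split the sample into $q=1+\lceil n/j_\beta\rceil\le3n/j_\beta$ blocks $I_1,\dots,I_q$. The first holds the positives, and each of the others holds at most $j_\beta$ negatives. Thus $\sum_{k\in I_a}\kappa_k\le1$. Write $g_a(y)=\sum_{k\in I_a}y_ku_k$. Since $j_\beta-j_\alpha\ge n\ell$,
\begin{equation}\label{eq:qG}
qG\le6R/\ell,\qquad qG^2\le24R^2\beta/\ell^2 .
\end{equation}
For the second bound, use $j_\beta\le2n\beta$ if $n\beta\ge1$, and $\rho=j_\beta=1$ otherwise.

\textbf{Halving the error.} Strong convexity of $F$ and the Lipschitz bound on $f$ give
\begin{equation}\label{eq:sc}
\|w-w^*\|^2\le2C(F(w)-F^*),\qquad F(0)-F^*\le CG^2/2 .
\end{equation}
Let $i_0\ge0$ be the least integer with $2^{i_0}\epsilon\ge CG^2/2$. Both our solvers start from $0$ and reduce the error from $\delta_i=2^i\epsilon$ to $\delta_i/2$, for $i=i_0,\dots,1$. Each of these $\delta_i$ is at most $CG^2$.

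\section{Subspace Approach for Partial AUC in $[\alpha,\beta]$}\label{sec:upper}
Our solver uses constraints to build a subspace $V$, and returns the minimizer of $F$ over $V$. Once an orthonormal basis of $V$ has been scored, it knows $F$ on $V$, and it knows the projection $P_Vg(y)$ for every $y$. Put $\gap(V)=\min_VF-F^*$.

\textbf{Generating a block sum.} A few constraints suffice to compute a weighted sum over one block. Let $\tilde y_k$ be $y_k$ rounded down to a multiple of $2^{-\nu}\kappa_k$.

\begin{lemma}\label{lem:block}
Let $0\le y_k\le\kappa_k$ for all $k$. Then $\|g_a(y)-g_a(\tilde y)\|\le2^{-\nu}G$. After one initial iteration, each $g_a(\tilde y)$ can be computed in $\nu+1$ iterations.
\end{lemma}
\begin{proof}
The error bound follows from $\sum_{k\in I_a}\kappa_k\le1$. By binary expansion, it suffices to compute $\sum_{k\in I}u_k$ in one iteration for any $I\subseteq I_a$. If $I$ consists of negatives, choose $Z\supseteq I$ and place exactly the members of $I$ above all positives. The resulting vector is $\sum_{k\in I}u_k/j_\beta$. The initial iteration obtains $u_{k_0}$ for one negative $k_0$ in this way. If $I$ consists of positives, place exactly its members below $k_0$, and put the rest of $Z$ last. The resulting vector is $(|I|u_{k_0}+\sum_{k\in I}u_k)/(mj_\beta)$.
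\end{proof}

\textbf{Choosing the weights.} Let $\mu_k=1/m$ for positives and $\mu_k=1/n$ for negatives. For $\sigma>0$, define
\[
\Omega(y)=\sum_k\Big(y_k\log\frac{y_k}{\mu_k}-y_k+\mu_k\Big),\qquad
\Psi_V(\Delta,y)=\Delta-\frac C2\|P_Vg(y)\|^2-\sigma\Omega(y).
\]
On $\cP$ we have $0\le\Omega\le\Lambda:=2+\log(1/\beta)$. Without its last term, $\Psi_V$ is the dual objective for minimizing $F$ over $V$. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
\min_VF-\sigma\Lambda\le\max_{\cP}\Psi_V\le\min_VF .
\end{equation}

\textbf{Choosing the block.} Recomputing every block whenever the weights change would be too expensive. As in stochastic average gradient methods \cite{SAG}, we refresh one block at a time. Algorithm~\ref{alg} picks it with probability proportional to the distance its weights have moved since its last refresh.

\begin{algorithm}[ht]
\caption{One Phase of the Subspace Method for pAUC in $[\alpha,\beta]$}\label{alg}
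\begin{algorithmic}[1]
\STATE \textbf{Inputs:} subspace $V_1$, error bound $\delta$
\STATE \textbf{Initialize:} $\sigma=\delta/(8\Lambda)$, \ $M=Cq^2G^2/\delta$, \ $\nu=\lceil\log_2(24\sqrt{2M})\rceil$, \ $y_0=0$, \ $s(a)=0$ for all $a$
\STATE Let $T$ be the least positive integer with $T^3\ge2^{13}MB^2$, where $B=38\Lambda(1+\log_2T)^2$
\FOR{$t=1,\dots,T$}
\STATE Let $(\Delta_t,y_t)$ maximize $\Psi_{V_t}$ over $\cP$
\STATE $\eta_{t,a}=\big(\sum_{k\in I_a}(\sqrt{y_{t,k}}-\sqrt{y_{s(a),k}})^2\big)^{1/2}$ for $a=1,\dots,q$
\STATE Draw $a_t$ with probabilities proportional to $\eta_{t,a}$ (arbitrarily if all are zero)
\STATE $V_{t+1}=V_t+\mathrm{span}\{g_{a_t}(\tilde y_t)\}$; score the new basis vector, if any; set $s(a_t)=t$
\ENDFOR
\STATE \textbf{Output:} $V_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:phase}
If $\gap(V_1)\le\delta\le CG^2$, then $\gap(V_{T+1})\le\delta/2$ with probability at least $1/2$.
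\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start with $V=\{0\}$. For $i=i_0,\dots,1$, run Algorithm~\ref{alg} with $\delta=\delta_i$ a total of $i+2$ times, passing on the subspace each time. The gap never increases, so the failure probability is at most $\sum_{i\ge1}2^{-i-2}=1/4$.

Put $L=\log(2K/\ell)$. By \eqref{eq:qG}, at level $i$ we have $4\le M\le36\cdot2^{-i}K/\ell^2$. Hence $\Lambda,\nu=O(L)$ and $T=O(M^{1/3}L^2)$. Each step takes $O(\nu)$ iterations by Lemma~\ref{lem:block}. Since $\sum_i(i+2)2^{-i/3}$ converges, the total is $O((K/\ell^2)^{1/3}L^3)$.
\end{proof}

\section{Lower Bound for Partial AUC in $[\alpha,\beta]$}\label{sec:lower}
We encode a nearly square Gaussian linear system as a partial AUC problem. Scoring becomes a product with the matrix, and generating a constraint becomes a product with its transpose. When $\beta$ is small, there are few constraints to choose from. The next result says that a whole batch of such restricted products makes little more progress than one unrestricted product.

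\begin{prop}\label{prop:linear}
There are absolute constants $c\in(0,1)$ and $N_0$ with the following property. Let $\Xi\subset\R^N$ be a fixed finite set, and let the integers $N\ge N_0$, $p\ge2$ and $k,T\ge1$ satisfy
\[
T\le cN,\qquad (k-1)\log(1+|\Xi|)\le cN,\qquad p\lceil T/k\rceil\le cN .
\]
Let $A\in\R^{N\times(N+p)}$ have independent $\mathcal N(0,1/N)$ entries, and fix a unit vector $b\in\R^N$. A randomized algorithm adaptively makes $T$ products, each of the form $Ax$ with $x$ arbitrary or $A^\top\xi$ with $\xi\in\Xi$. If the last product is $A\hat x$, then with probability at least $0.96$,
\[
\|A\hat x-b\|\ge\vartheta:=\sqrt{p/N}/8000 .
\]
\end{prop}

We also need Kashin's theorem \cite{Kashin}: there is an absolute $c_K\in(0,1]$ such that, for every $N$, some $W\in\R^{2N\times N}$ with orthonormal columns satisfies $\|Wr\|_1\ge c_K\sqrt{2N}\|r\|$ for all $r$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
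For a small absolute constant $c_3$ to be fixed below, set
\[
N=\big\lfloor c_3\big(K/(\ell\lambda)^2\big)^{1/3}\big\rfloor,\qquad
k=1+\Big\lfloor\frac{c}{9\beta\lambda}\Big\rfloor,\qquad p=2k,\qquad
\gamma=\frac{c_K\vartheta}{\sqrt{2N}} .
\]
Taking $c_0$ large in terms of $c_3$, we may assume that $N\ell$ exceeds any given absolute constant. In particular, $k\le cN/4$.

\emph{The sample.} There is one positive, at the origin, and there are $n=4N$ negatives $x_{i,\pm}$. Writing a model as $w=(x,\tau)\in\R^{N+p}\times\R$, we define the negatives by their scores:
\[
w^\top x_{i,\pm}=\frac R6\Big(\pm\big[W(Ax-\tau b)\big]_i-\gamma\tau\Big),\qquad i=1,\dots,2N .
\]
With probability at least $0.98$, we have $\|A\|\le4$ and $\|A^\dagger b\|^2\le200N/p$. This follows from the Gaussian facts (G1) and (G2) in Appendix~\ref{app:linear} and Markov's inequality. Call such an $A$ \emph{good}. For good $A$, every instance has norm at most $R$. Also $j_\beta-j_\alpha\le2n\ell$, so that $\rho\ge\beta/(2\ell)$ and $\rho p\ge c/(9\ell\lambda)$.

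\emph{The optimum is below $1$.} Let $w^\circ=\tau(A^\dagger b,1)$ with $\tau=24\epsilon/(\rho R\gamma)$. Every negative has score $-4\epsilon/\rho$, so
\[
f(w^\circ)=\max_{0\le j\le j_\beta}\frac{(j-j_\alpha)_+-4\epsilon j/\rho}{j_\beta-j_\alpha}=1-4\epsilon .
\]
For good $A$,
\[
\frac{\|w^\circ\|^2}{2C}=O\Big(\frac{\epsilon N^3}{K\rho^2p^2}\Big)=O(c_3^3\epsilon).
\]
Fix $c_3$ so that this is at most $\epsilon$. Every $\epsilon$-accurate model then has $f(w)\le F(w)<1$.

\emph{Such a model solves the system.} Let $r=Ax-\tau b$. Since $j_\beta\le2N$, the largest $j_\beta$ of the numbers $\pm[Wr]_i$ have average at least $\|Wr\|_1/(2N)\ge\gamma\|r\|/\vartheta$. The constraint that places these negatives above the positive gives
\[
f(w)\ge1+\frac{\rho R\gamma}{6}\Big(\frac{\|r\|}{\vartheta}-\tau\Big).
\]
Thus $f(w)<1$ implies that $\tau>0$ and $\|A(x/\tau)-b\|<\vartheta$.

\emph{Simulating the solver.} One product with $A$ gives all the scores of a model. A constraint vector is a fixed multiple of the sum of at most $j_\beta$ negatives. It can therefore be computed from one product $A^\top\xi$, where $\xi$ lies in a set $\Xi$ that does not depend on $A$ and has $|\Xi|\le(en/j_\beta)^{j_\beta}$. Hence $\log(1+|\Xi|)\le9\beta\lambda N$.

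Suppose that a solver uses $T'$ iterations, with $T=2T'+1\le cN/4$. Simulate it, and make a last product at $\hat x=x/\tau$, where $(x,\tau)$ is its output (take $\hat x=0$ if $\tau\le0$). Since $p\lceil T/k\rceil\le2(T+k)\le cN$, all conditions of Proposition~\ref{prop:linear} hold. Yet the residual is below $\vartheta$ with probability at least $0.98\cdot2/3$, a contradiction. Therefore $T^*=\Omega(N)$.
\end{proof}

The hard samples are small: their size and dimension are of the same order as the lower bound itself.

\section{Inscribed Ellipsoid Approach with Most Violated Constraints}\label{sec:mvc}
We now restrict the solver further. It may only submit a model $w$ and receive the loss and the vector $g$ of a most violated constraint. This reveals $F(w)$ and the subgradient $g+w/C$.

\begin{theorem}\label{thm:mvc}
For all $0\le\alpha<\beta\le1$, a deterministic solver finds an $\epsilon$-accurate model using $O(\sqrt{K\beta}/\ell)$ most violated constraints and no other access to the sample.
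\end{theorem}

\textbf{Choosing the query point.} Suppose that $w_0$ is $\delta$-accurate, with $\delta\le CG^2$. Put $T=\lceil10^5G\sqrt{qC/\delta}\rceil$ and $s^2=18C\delta/T$. To the ellipsoid $\{\mu+\Sigma^{1/2}z:\|z\|\le1\}$, with $\Sigma\succ0$, assign the cost
\[
\Phi(\mu,\Sigma)=\frac{\|\mu-w_0\|^2+\tr\Sigma}{2s^2}-\frac12\log\det\frac{\Sigma}{s^2}-\frac d2 .
\]
This is the relative entropy of $\mathcal N(\mu,\Sigma)$ with respect to $\mathcal N(w_0,s^2I)$. For $t=1,\dots,T$, let $w_t$ be the center of a cheapest ellipsoid contained in
\[
\{w:h_i^\top(w-w_i)\le0\text{ for all }1\le i<t\},
\]
where $h_i$ is the subgradient obtained at $w_i$. Stop if the set contains no ellipsoid. Each step is a convex program in $(\mu,\Sigma^{1/2})$.

\begin{prop}\label{prop:ellipsoid}
One of the points $w_t$ is $(\delta/2)$-accurate.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:mvc}]
Apply Proposition~\ref{prop:ellipsoid} with $\delta=\delta_{i_0},\dots,\delta_1$, each time restarting from the point with the smallest value of $F$. The total number of calls is $O(G\sqrt{qC/\epsilon})$, which is $O(\sqrt{K\beta}/\ell)$ by \eqref{eq:qG}.
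\end{proof}

\section{Conclusion and Open Questions}
For $\beta\le1/2$ and small $\epsilon$, the optimal number of constraint generation iterations for the partial AUC is $(K/\ell^2)^{1/3}$, up to logarithmic factors. The lower bound applies in particular to the cutting plane method of \cite{NA}. In the worst case, no change in the choice of models or constraints removes the dependence on the length of the range.

Two questions remain. First, for solvers restricted to most violated constraints, our bounds leave the exponent of $K$ between $1/3$ and $1/2$. Second, our optimal solver is randomized, and we do not know whether a deterministic one can match it.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Proposition~\ref{prop:phase}}
Write $\psi_t=\Psi_{V_t}(\Delta_t,y_t)$, $Q_t=I-P_{V_t}$ and $D=\sqrt{2C\delta}$. By \eqref{eq:sc}, $\|Q_tw^*\|\le\|Q_1w^*\|\le D$.

\textbf{The weights move little.} Let $H(y,y')=\sum_k(\sqrt{y_k}-\sqrt{y'_k})^2$. For $x,x'\ge0$, Pinsker's inequality gives
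\[
x\log x+x'\log x'-(x+x')\log\frac{x+x'}2\ \ge\ \frac{(x-x')^2}{2(x+x')}\ \ge\ \frac{(\sqrt x-\sqrt{x'})^2}{2}.
\]
For $1\le s<t\le T$, compare $\psi_s$ with the value of $\Psi_{V_s}$ at the midpoint of $(\Delta_s,y_s)$ and $(\Delta_t,y_t)$. The inequality above and $\Psi_{V_t}\le\Psi_{V_s}$ yield
\[
\tfrac\sigma2H(y_s,y_t)\le\psi_s-\Psi_{V_s}(\Delta_t,y_t)\le\psi_s-\psi_t .
\]
By \eqref{eq:dual}, $\psi_1-\psi_T\le9\delta/8$. Also $H(y_0,y_t)\le2\le\Lambda$. So the sum of $H(y_s,y_t)$ over any family of non-overlapping intervals $[s,t]\subseteq[0,T]$ is at most $19\Lambda$.

The Rademacher--Menshov argument lets the intervals depend on the coordinate. Let $\mathrm{var}_k$ be the largest sum of $(\sqrt{y_{t,k}}-\sqrt{y_{s,k}})^2$ over such a family. The dyadic subintervals of $[0,T]$ have $J\le1+\log_2T$ different lengths, and every interval splits into at most $2J$ of them. By Cauchy--Schwarz, $\mathrm{var}_k$ is at most $2J$ times the corresponding sum over all dyadic intervals. Therefore $\sum_k\mathrm{var}_k\le2J\cdot J\cdot19\Lambda\le B$. Since $y_0=0$, and the intervals between refreshes of a block do not overlap,
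\begin{equation}\label{eq:var}
\sum_k\max_{t\le T}y_{t,k}\le B,\qquad\sum_{t=1}^T\eta_{t,a_t}^2\le B .
\end{equation}

\textbf{New directions use up a fixed budget.} Let $v_{t,a}$ be the unit vector along $Q_tg_a(\tilde y_t)$, or zero if that vector vanishes. Define
\[
N_t(v)^2=\sum_k\Big(\max_{s\le t}y_{s,k}\Big)(v^\top u_k)^2,\qquad
\theta_{t,a}=N_t(v_{t,a})\,|v_{t,a}^\top w^*| .
\]
These quantities are determined before $a_t$ is drawn. The nonzero vectors $v_{t,a_t}$ are orthonormal and orthogonal to $V_1$. Using $N_t\le N_T$, Cauchy--Schwarz, Bessel's inequality and \eqref{eq:var}, we get
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\theta_{t,a_t}\le G\sqrt B\,D .
\end{equation}

\textbf{A large gap forces progress.} Suppose that $\gap(V_t)>\delta/2$. Splitting $w^*$ along $V_t$ and its complement gives
\[
F^*\ge\frac{\|w^*\|^2}{2C}+\Delta_t+g(y_t)^\top w^*\ge\psi_t+g(y_t)^\top Q_tw^* .
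\]
By \eqref{eq:dual}, it follows that $|g(y_t)^\top Q_tw^*|\ge3\delta/8$. For each block, $g_a(\tilde y_{s(a)})\in V_t$. Lemma~\ref{lem:block} and Cauchy--Schwarz then give
\[
\|Q_tg_a(\tilde y_t)\|=v_{t,a}^\top\big(g_a(\tilde y_t)-g_a(\tilde y_{s(a)})\big)
\le2\eta_{t,a}N_t(v_{t,a})+2\cdot2^{-\nu}G .
\]
Summing over the blocks, we obtain $3\delta/8\le2\sum_a\eta_{t,a}\theta_{t,a}+3q2^{-\nu}GD$. The last term is at most $\delta/8$ by the choice of $\nu$. Hence $\sum_a\eta_{t,a}\theta_{t,a}\ge\delta/8$.

Put $S=\sum_a\eta_{t,a}>0$. Conditionally on the past,
\[
\E\,\theta_{t,a_t}\ge\frac{\delta}{8S},\qquad
\E\,\eta_{t,a_t}^2=\frac{\sum_a\eta_{t,a}^3}{S}\ge\frac{S^2}{q^2}.
\]
Let $X_t=\theta_{t,a_t}/(G\sqrt BD)+\eta_{t,a_t}^2/B$. Since $x/S+x'S^2\ge(x^2x')^{1/3}$, the conditional mean of $X_t$ is at least $(128MB^2)^{-1/3}$ whenever $\gap(V_t)>\delta/2$. On the other hand, $X_t\ge0$ and $\sum_tX_t\le2$ always, by \eqref{eq:var} and \eqref{eq:budget}. As the gap is non-increasing,
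\[
\mathbf P\big(\gap(V_{T+1})>\delta/2\big)\le2(128MB^2)^{1/3}/T\le1/2 .\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
We use three standard facts about an $n_1\times(n_1+p)$ matrix $Y$ with independent standard Gaussian entries.
\begin{itemize}
\item[(G1)] $\E\|Y\|\le\sqrt{n_1}+\sqrt{n_1+p}$. Any $1$-Lipschitz function of $Y$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
\item[(G2)] For fixed $r$, the variable $\|Y^\dagger r\|^2$ is distributed as $\|r\|^2/\chi^2_{p+1}$.
\item[(G3)] For $n_1,p\ge2$, $\E\|Y^\dagger\|\le e\sqrt{n_1+p}/p$ \cite[Proposition 10.2]{HMT}.
\end{itemize}
Fix the algorithm's random choices. Throughout, $c$ is sufficiently small and $N_0$ sufficiently large.

\textbf{Elimination.} We reveal one row and one column of $A$ per product, in adaptively chosen bases. After $t$ products there will be subspaces $L_t\subseteq\R^N$ and $M_t\subseteq\R^{N+p}$, both of codimension $t$, and a vector $r_t\in L_t$. With $A_t=P_{L_t}AP_{M_t}$, they satisfy:
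\begin{itemize}
\item the revealed information $\cF_t$ determines $L_t$, $M_t$, $r_t$, $A-A_t$ and all answers so far;
\item given $\cF_t$, the map $A_t:M_t\to L_t$ has independent $\mathcal N(0,1/N)$ entries;
\item $Ax=b$ implies $A_tx=r_t$.
\end{itemize}
Initially $A_0=A$ and $r_0=b$. Step $t$ selects unit vectors $\phi_t\in L_{t-1}$ and $v_t\in M_{t-1}$, and takes their orthogonal complements there as $L_t$ and $M_t$. Put $a_t=\phi_t^\top r_{t-1}$.

At a \emph{left} step, with query $A^\top\xi$, let $\phi_t$ be the direction of $P_{L_{t-1}}\xi$. Reveal $A_{t-1}^\top\phi_t=\omega_tv_t$, where $\omega_t>0$, and then $h_t=P_{L_t}A_{t-1}v_t$. Since $A_{t-1}=\omega_t\phi_tv_t^\top+h_tv_t^\top+A_t$, the third property holds with
\[
r_t=P_{L_t}r_{t-1}-(a_t/\omega_t)h_t .
\]
Given $\cF_{t-1}$, the variables $N\omega_t^2\sim\chi^2_{N+p-t+1}$ and $h_t\sim\mathcal N(0,P_{L_t}/N)$ are independent.

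At a \emph{right} step, with query $Ax$, let $v_t$ be the direction of $P_{M_{t-1}}x$. Reveal $h_t=A_{t-1}v_t\sim\mathcal N(0,P_{L_{t-1}}/N)$, put $\phi_t=h_t/\|h_t\|$, and reveal $A_{t-1}^\top\phi_t$. Now $P_{L_t}A_{t-1}=A_t$, so we take $r_t=P_{L_t}r_{t-1}$.

If a projected query is zero, choose the unit vector by a fixed rule that depends only on the subspace. In both cases $A_t$ annihilates the query, so the answer is determined. The second property follows from the rotation invariance of Gaussian matrices. Our goal is to show that $\|r_T\|$ stays bounded away from zero.

\textbf{One batch makes little progress.} Divide the steps into $\lceil T/k\rceil$ consecutive batches of length at most $k$. We claim that, with probability at least $0.99$, every batch satisfies
\begin{equation}\label{eq:batch}
\sum_{\text{left steps $t$ of the batch}}a_t^2\le4\|r\|^2,
\end{equation}
where $r$ is the value of $r_t$ just before the batch.

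For left steps $s<t$ of the batch, put $\Gamma_{ts}=\phi_t^\top h_s$, and let the other entries of $\Gamma$ be zero. Unrolling the recursion gives
\[
a_t+\sum_{s}\Gamma_{ts}\,a_s/\omega_s=\phi_t^\top r .
\]
The $\phi_t$ are orthonormal. Hence \eqref{eq:batch} holds if $\|\Gamma\|\le1/4$ and all $\omega_s\ge1/2$. The latter condition fails at some step with probability at most $Te^{-\Omega(N)}$. If $k=1$ then $\Gamma=0$, so assume $k\ge2$.

Extend each $h_t$ to a vector $\zeta_t$ by adding an independent Gaussian of variance $1/N$ per coordinate, in $L_t^\perp$ for a left step and in $L_{t-1}^\perp$ for a right step. Given the past, $\zeta_t\sim\mathcal N(0,I/N)$. So the $\zeta_t$ of a batch are independent of each other and of everything before the batch. Moreover, $\Gamma_{ts}=\phi_t^\top\zeta_s$ for $s<t$, because $\phi_t\in L_s$.

The \emph{pattern} of a batch records which steps are left steps, and which $\xi$ each of them uses. There are at most $(1+|\Xi|)^k\le e^{2cN}$ patterns. Condition on everything before the batch and fix any pattern, whether or not it occurs. The rules above then define all the $\phi_t$ from the $\zeta_t$ of the right steps alone. Conditionally on those vectors, the matrix $(\phi_t^\top\zeta_s)_{s<t}$ over the left steps is strictly triangular with independent $\mathcal N(0,1/N)$ entries. By Jensen's inequality, its expected norm is at most that of a full Gaussian matrix, which is at most $2\sqrt{T/N}\le1/8$. By (G1), its norm exceeds $1/4$ with probability at most $e^{-N/128}$. A union bound over patterns and batches covers the matrices that actually occur, and proves the claim.

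\textbf{The residual survives.} Put $X_t=\|r_t\|^2$. At a left step,
\[
X_t-X_{t-1}=a_t^2\big(\|h_t\|^2/\omega_t^2-1\big)-2(a_t/\omega_t)\,h_t^\top r_{t-1}.
\]
The ratio $\|h_t\|^2/\omega_t^2$ of independent chi-squares has mean $(N-t)/(N+p-t-1)\in[1-2p/N,1]$ and variance $O(1/N)$. The increment thus has conditional mean in $[-2pa_t^2/N,0]$ and conditional variance $O(X_{t-1}^2/N)$. At a right step, the increment is $-a_t^2$, and $\phi_t$ is uniform on the unit sphere of $L_{t-1}$. The conditional mean then lies in $[-2X_{t-1}/N,0]$, and the same variance bound holds.

Stop at time $T$ or when $X_t$ first leaves $[1/2,3/2]$, whichever is earlier. The martingale part of the stopped process has variance $O(T/N)=O(c)$. Its final value is therefore at most $1/4$ in absolute value with probability at least $0.99$. If \eqref{eq:batch} holds for all batches, the conditional means up to the stopping time sum, in absolute value, to at most
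\[
\frac{2p}{N}\cdot6\lceil T/k\rceil+\frac{3T}{N}\le15c\le\frac14 .
\]
Since $X_0=1$, on these two events the process never leaves the interval. So $\|r_T\|^2\ge1/2$ with probability at least $0.98$.

\textbf{Conclusion.} The vector $\hat x-A^\dagger(A\hat x-b)$ solves $Ax=b$. Also $A_T\hat x=0$, because $\hat x$ was the last query. Hence $A_TA^\dagger(b-A\hat x)=r_T$, and
\[
\|A_T^\dagger r_T\|\le\|A^\dagger\|\,\|A\hat x-b\| .
\]
By (G2), (G3) and Markov's inequality, each of the bounds
\[
\|A_T^\dagger r_T\|^2\ge\frac{N\|r_T\|^2}{200p},\qquad\|A^\dagger\|\le\frac{400N}{p}
\]
holds with probability at least $0.99$. Altogether, $\|A\hat x-b\|\ge\sqrt{p/N}/8000$ with probability at least $0.96$.\qed

\subsection{Proof of Proposition~\ref{prop:ellipsoid}}
Suppose that no queried point is $(\delta/2)$-accurate. Then $h_t^\top(w^*-w_t)<-\delta/2$ for all $t$. So $w^*$ is interior to every polyhedron, and the method does not stop early. Let $\Phi_t$ be the least cost after $t-1$ cuts, so that $\Phi_1=0$.

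\textbf{Each cut raises the cost.} We show that $\Phi_{t+1}-\Phi_t\ge\log(9/8)$, adapting the classical volume argument for inscribed ellipsoids \cite{TKE}. Let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ be the two minimizers. Write $\Sigma=EE^\top$ and $\Sigma'=E\Theta^2E^\top$, where $\Theta$ is diagonal with entries $\theta_i>0$. Put $\bar\mu=(\mu+\mu')/2$ and $z=(\mu'-\mu)/2$. Every ellipsoid in the convex hull of these two costs at least $\Phi_t$.

First suppose that some $\theta_i\le1/2$. The ellipsoid $(\bar\mu,E(I+\Theta)^2E^\top/4)$ lies in the Minkowski average of the two. By convexity of the quadratic terms, its cost is at most
\[
\frac{\Phi_t+\Phi_{t+1}}2-\frac12\sum_i\log\frac{(1+\theta_i)^2}{4\theta_i}.
\]
All terms in the sum are non-negative and one is at least $\log(9/8)$, which proves the claim.

Otherwise, consider the ellipsoid $(\bar\mu,E\Theta E^\top+zz^\top)$. For a direction $h$, put $a=\|E^\top h\|$, $a'=\|\Theta E^\top h\|$ and $x=h^\top z$. The support function of the convex hull, measured from $\bar\mu$, is $U=\max(a-x,a'+x)\ge0$. Since $a\le U+x$ and $a'\le U-x$,
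\[
h^\top(E\Theta E^\top+zz^\top)h\le aa'+x^2\le U^2 .
\]
This ellipsoid therefore lies in the hull. The parallelogram law and $\theta_i\le(1+\theta_i^2)/2$ bound its cost by
\[
\frac{\Phi_t+\Phi_{t+1}}2-\frac12\log\big(1+z^\top(E\Theta E^\top)^{-1}z\big).
\]
Take $h=h_t$. The new cut passes through $\mu$, so $|x|\ge a'/2$. By Cauchy--Schwarz,
\[
z^\top(E\Theta E^\top)^{-1}z\ge\frac{x^2}{aa'}\ge\frac{a'}{4a}\ge\frac18,
\]
which again proves the claim. Thus $\varphi:=\Phi_{T+1}\ge T/9$.

\textbf{The final cost is small.} Let $H$ have columns $h_1,\dots,h_T$, and put $D=\sqrt{2C\delta}$. The ellipsoid with center $w^*$ and $\Sigma^{-1}=I/s^2+4HH^\top/\delta^2$ satisfies all cuts, since $h_t^\top\Sigma h_t\le\delta^2/4$. Using \eqref{eq:sc}, $\Sigma\preceq s^2I$ and $\log(1+x^2)\le x$ for $x\ge0$, we obtain
\begin{equation}\label{eq:phi}
\varphi\le\frac{D^2}{2s^2}+\frac12\log\det\Big(I+\frac{4s^2}{\delta^2}HH^\top\Big)\le\frac T{18}+\frac s\delta\|H\|_*,
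\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

Here the structure of the constraints enters. A matrix with $T$ columns of the form $g(y)$, with $(\Delta,y)\in\cP$, is the product of the matrix with columns $\sqrt{\kappa_k}\,u_k$ and a matrix with entries $y_k/\sqrt{\kappa_k}$. Their squared Frobenius norms are at most $qG^2$ and $2T$. Its nuclear norm is therefore at most $G\sqrt{2qT}$.

By optimality, $w^*=-Cg(y^*)$ for some point $(\Delta^*,y^*)$ of $\cP$. So $h_t=g(y_t)-g(y^*)+(w_t-w^*)/C$, where $y_t$ now denotes the weights of the $t$-th constraint. Moreover, $\|w_t-w_0\|^2\le2s^2\Phi_t\le2s^2\varphi$. Hence
\[
\|H\|_*\le2G\sqrt{2qT}+T\big(D+s\sqrt{2\varphi}\big)/C .
\]
Substituting this into \eqref{eq:phi}, with $s^2=18C\delta/T$ and $T\le9\varphi$, gives
\[
\varphi\le\varphi/2+12G\sqrt{qC/\delta}+44\sqrt\varphi .
\]
Since $44\sqrt\varphi\le\varphi/4+44^2$ and $G\sqrt{qC/\delta}\ge1$, we conclude that
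\[
T\le9\varphi\le432\,G\sqrt{qC/\delta}+69696<10^5G\sqrt{qC/\delta},
\]
contradicting the choice of $T$.\qed

\end{document}
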